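\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\ddiv}{\operatorname{div}}
\newcommand{\Hdiv}{\boldsymbol{H}(\ddiv,\Omega)}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\trinorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\rmd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Guaranteed error bounds for low rank tensor approximations
of strongly log-concave ground states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small residual shows that a computed function is close to an eigenfunction,
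but not that it is close to the ground state. We prove that nonnegativity
supplies the missing information, with constants independent of the dimension.
Consider a Schr\"odinger operator on a bounded convex domain whose ground state
density is strongly log-concave with parameter $\gamma$. All bounded convex
potentials qualify, with an explicit $\gamma$. Every normalized nonnegative
trial function with Rayleigh quotient $\rho$ and $L^2$ residual $\eps<2\gamma$
then yields $\lambda_1\ge\rho-\eps^2/(\gamma-\eps/2)$. In contrast to Temple's
inequality, $\rho$ need not be known to lie below the second eigenvalue.
We deduce guaranteed eigenvalue and eigenfunction error bounds for conforming
approximations whose flux residual and negative part pass an explicit test.
For Tensor Train data and gradient fluxes, the estimator costs a number of
operations linear in the dimension. For uniformly convex nearest neighbour
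potentials with bounded Lipschitz couplings, there exist tensors of polynomial
size that pass the test. For general low-rank potentials, the same
certification task is NP-hard.
\end{abstract}

\section{Introduction}

Our subject is the smallest eigenvalue $\lambda_1$, and the corresponding
eigenfunction, of the Schr\"odinger problem
\begin{equation}\label{eq:evp}
 -\Delta u+\kappa^2u=\lambda u\quad\text{in }\Omega,\qquad
 u=0\quad\text{on }\partial\Omega .
\end{equation}
Here $\Omega\subset\R^d$ is a bounded convex domain and
$\kappa\in L^\infty(\Omega)$. If $\Omega$ is a hyperrectangle, solvers based on
the Tensor Train (TT) format \cite{Ose} produce approximate eigenpairs for
large $d$. We want to verify their output.

Dolgov and Vejchodsk\'y \cite{DV} derived guaranteed error bounds for TT
solutions of the source problem $-\Delta u+\kappa^2u=f$. Their largest example
is one step of the shift-and-invert iteration for \eqref{eq:evp} in 40
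dimensions. Their bound controls the error of this step. It does not control
the distance to the ground state, which is what the iteration is run for.

The obstacle is the lower bound on $\lambda_1$. Put $H=-\Delta+\kappa^2$, and
for $\norm v=1$ let $\rho=(Hv,v)$ and $\eps=\norm{Hv-\rho v}$. The inequality of
Temple \cite{Tem,Kat} gives $\lambda_1\ge\rho-\eps^2/(\beta-\rho)$, provided
that we know a number $\beta$ with $\rho<\beta\le\lambda_2$. The
Lehmann--Goerisch method \cite{NPW} and the flux-based bounds of \cite{CDMSV}
need the same kind of input. A lower bound on the gap $\lambda_2-\lambda_1$
cannot replace it, since every excited state has $\eps=0$. Typically
$\lambda_1$ is of order $d$ and the gap is of order one, so finding $\beta$
already means locating the bottom of the spectrum with relative accuracy $1/d$.

In low dimension, $\beta$ is obtained from the lowest eigenvalues of a suitable
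discretization; see \cite{CG,Liu15} and, for Schr\"odinger operators, the
recent papers \cite{CS,Liu26}. In high dimension this discrete problem is
exponentially large, and a tensor solver does not prove that it has found the
lowest eigenvalues. Homotopy methods \cite{NPW} require accurate solutions of a
whole sequence of intermediate problems. The low-rank eigensolver of \cite{BKP}
is analysed for sufficiently good starting values, and its a posteriori bounds
use a known gap. For spin chains, lower bounds are computed from semidefinite
relaxations \cite{KSDN}. Finally, there are two classical ways to use the
positivity of $v$. Barta's bound $\lambda_1\ge\inf Hv/v$ \cite{Bar,Mou} needs
pointwise relative accuracy and a global minimization in $d$ variables. The
elementary bound $\rho-\lambda_1\le\eps/(v,u_1)$ contains the overlap with the
ground state $u_1$, which can be exponentially small in $d$ even for positive
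product functions.

In this paper we show that positivity can be used without any loss in the
dimension. Assume that $-\log u_1^2-\gamma|x|^2/2$ is convex. This is known to
hold with $\gamma=2\omega$ if $\kappa^2-\omega^2|x|^2$ is convex, whatever the
strength and range of the interactions. Theorem~\ref{th:pos} states that
\begin{equation}\label{eq:intro}
 v\ge0,\quad \eps<2\gamma\qquad\Longrightarrow\qquad
 \rho-\frac{\eps^2}{\gamma-\eps/2}\le\lambda_1\le\rho .
\end{equation}
No information about the position of $\rho$ in the spectrum is required. A
second inequality covers all $\eps$, with optimal leading coefficient and
optimal growth. Theorem~\ref{th:apost} turns \eqref{eq:intro} into an a
posteriori bound for functions that are only $H^1$-conforming and only nearly
nonnegative. It covers discretization, iteration and truncation errors
together. To our knowledge, these are the first lower bounds for this class of
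operators that use only $L^2$ quantities of one trial function, need no a
priori localization of an eigenvalue, and have no constant that depends on $d$
other than through $\gamma$ and the Rayleigh quotient.

The proof starts from the formula of Bakry and \'Emery \cite{BE,BGL} for the
dissipation of Fisher information, which is also central to the study of the
gradient flow of that functional in \cite{GST}. Combining an integrated Bochner
formula with a second integral identity is the method of Gidas and Spruck
\cite{GS} for exact positive solutions. What is new here is that, for an
approximate solution, the two identities eliminate the uncontrolled fourth
moment of $\nabla\log(v/u_1)$ and leave only the $L^2$ residual.

Section~\ref{se:pos} proves \eqref{eq:intro}, and Section~\ref{se:apost}
derives the a posteriori bound. Section~\ref{se:flux} treats the choice of the
flux and the efficiency. Section~\ref{se:tt} explains the evaluation in the TT
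format and constructs certificates of polynomial size for nearest neighbour
potentials. Section~\ref{se:ex} contains analytical examples that show the
sharpness of the bounds and the hardness of the nonconvex case.
Section~\ref{se:concl} concludes.

\section{Lower bound from a nonnegative trial function}\label{se:pos}

We write $(\cdot,\cdot)$ and $\norm\cdot$ for the inner product and norm of
$L^2(\Omega)$, and $\trinorm v^2=\norm{\nabla v}^2+\norm{\kappa v}^2$. The
operator $H$ has the domain $D(H)=\{v\in H^1_0(\Omega):\Delta v\in L^2(\Omega)\}$,
eigenvalues $0<\lambda_1<\lambda_2\le\cdots$ and orthonormal eigenfunctions
$u_i$. The function $u_1$ is positive and of class $C^1$ in $\Omega$. We set
$N=H-\lambda_1$ and $\mathrm d\mu=u_1^2\rmd x$, and recall the ground state
representation
\begin{equation}\label{eq:gsr}
 \trinorm v^2-\lambda_1\norm v^2=\int_\Omega|\nabla(v/u_1)|^2\rmd\mu
 \qquad\forall v\in H^1_0(\Omega).
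\end{equation}
Our structural assumption is that, for some $\gamma>0$,
\begin{equation}\label{eq:LC}
 W(x)-\tfrac\gamma2|x|^2\ \text{ is convex in }\Omega,
 \qquad\text{where } W=-\log u_1^2 .
\end{equation}

This can be verified from the data. Let $D$ be the diameter of $\Omega$ and let
$\omega\ge0$. Then
\begin{equation}\label{eq:gamma}
 \kappa^2-\omega^2|x|^2\text{ convex}\quad\Longrightarrow\quad
 \eqref{eq:LC}\text{ holds with }\gamma=2\max\{\omega,\pi^2/D^2\}.
\end{equation}
The value $2\omega$ goes back to Brascamp and Lieb \cite{BL}. Both values follow
from the theorem of Andrews and Clutterbuck \cite[Theorem~1.5]{AC}, which in
this situation reads
\[
 (\nabla W(y)-\nabla W(x))\cdot\frac{y-x}{|y-x|}\ge4Y\Big(\frac{|y-x|}2\Big),
 \qquad Y=-(\log\tilde u)' .
\]
Here $(\tilde\lambda,\tilde u)$ is the first Dirichlet eigenpair of
$-\partial_t^2+\omega^2t^2$ on $(-D/2,D/2)$. Indeed,
$\tilde\lambda\ge\max\{\omega,\pi^2/D^2\}$, and the equation
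$Y'=\tilde\lambda+Y^2-\omega^2t^2$, $Y(0)=0$, gives $Y(t)\ge\tilde\lambda t$ for
$t\ge0$ by comparison.

Condition \eqref{eq:LC} implies the logarithmic Sobolev inequality and the
spectral gap \cite{BE,BoL,BGL}:
\begin{equation}\label{eq:LSI}
 \int f^2\log f^2\rmd\mu\le\frac2\gamma\int|\nabla f|^2\rmd\mu
 \quad\text{if }\int f^2\rmd\mu=1,
 \qquad\qquad\lambda_2-\lambda_1\ge\gamma .
\end{equation}
For $v\in D(H)$ with $\norm v=1$ we put $\rho(v)=(Hv,v)$ and
$\eps(v)=\norm{Hv-\rho(v)v}$.

\begin{theorem}\label{th:pos}
Assume \eqref{eq:LC}. Let $v\in D(H)$ be nonnegative with $\norm v=1$, and let
$\eps=\eps(v)$. If $\eps<2\gamma$, then
\begin{equation}\label{eq:main}
 \rho(v)-\lambda_1\le\frac{\eps^2}{\gamma-\eps/2}.
\end{equation}
Moreover, for every value of $\eps$,
\begin{equation}\label{eq:cubic}
 \rho(v)-\lambda_1\le\frac{\eps^2}\gamma+100\,\frac{\eps^3}{\gamma^2}.
\end{equation}
\end{theorem}

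We first prove a smooth version, in which $f$ plays the role of $v/u_1$.

\begin{lemma}\label{le:smooth}
Let $G\subset\R^d$ be a bounded convex domain with smooth boundary. Let
$W\in C^\infty(\overline G)$ satisfy $\nabla^2W\ge\gamma I$, and set
$\cL=\Delta-\nabla W\cdot\nabla$. Let $f\in C^\infty(\overline G)$ be positive on
$\overline G$, with $\partial_nf=0$ on $\partial G$ and $\int_Gf^2e^{-W}=1$. Define
\[
 E=-\int_Gf\,\cL f\,e^{-W},\qquad \eps^2=\int_G(\cL f+Ef)^2e^{-W}.
\]
Then
\begin{equation}\label{eq:both}
 \gamma E\le\eps^2+\tfrac12\eps E\qquad\text{and}\qquad
 E\le\eps^2/\gamma+100\,\eps^3/\gamma^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\av\cdot$ denote the integral with respect to the probability measure
$f^2e^{-W}\rmd x$. Put
\[
 \phi=\log f,\qquad g=|\nabla\phi|^2,\qquad a=-\frac{\cL f}f-E,\qquad b=g-E,
 \qquad s=\av{b^2}^{1/2},\qquad m=-\av{ab}.
\]
Integration by parts gives $\av g=E$. Hence $\av{g^2}=E^2+s^2$. Also
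$\av{a^2}=\eps^2$ and $|m|\le\eps s$. The operator
$\cL_f=\cL+2\nabla\phi\cdot\nabla$ satisfies Green's formula
\begin{equation}\label{eq:green}
 \av{\psi\,\cL_f\zeta}=-\av{\nabla\psi\cdot\nabla\zeta}
 +\int_{\partial G}\psi\,\partial_n\zeta\,f^2e^{-W}.
\end{equation}
Since $\cL f/f=\cL\phi+g$, we have
\begin{equation}\label{eq:phi}
 \cL\phi=-a-E-g,\qquad \cL_f\phi=b-a .
\end{equation}
Define $z=|\nabla g|/(2\sqrt g)$ where $g>0$, and $z=0$ elsewhere. From
$\nabla g=2\nabla^2\phi\,\nabla\phi$ we obtain
\[
 z\le|\nabla^2\phi|,\qquad|\nabla g|^2=4gz^2,\qquad
 |\nabla g\cdot\nabla\phi|\le2gz,
\]
where $|\nabla^2\phi|$ is the Frobenius norm.

\emph{Step 1: two integral inequalities.} The Bochner formula reads
\[
 \tfrac12\cL g=|\nabla^2\phi|^2+\nabla\phi\cdot\nabla^2W\,\nabla\phi
 +\nabla\phi\cdot\nabla\cL\phi .
\]
Together with \eqref{eq:phi} it yields
\begin{equation}\label{eq:boch}
 \tfrac12\cL_fg\ge z^2+\gamma g-\nabla\phi\cdot\nabla a .
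\end{equation}
On $\partial G$ we have $\partial_n\phi=0$. Consequently
$\partial_ng=-2\,\mathrm{II}(\nabla\phi,\nabla\phi)\le0$, because the second
fundamental form $\mathrm{II}$ of a convex domain is nonnegative.

Let $\chi$ be smooth, nonnegative and nondecreasing, and abbreviate
$\chi=\chi(g)$ and $\chi'=\chi'(g)$. By \eqref{eq:green} and \eqref{eq:phi},
\begin{align*}
 \tfrac12\av{\chi\,\cL_fg}&\le-\tfrac12\av{\chi'|\nabla g|^2}=-\av{2g\chi'z^2},\\
 \av{\chi\nabla\phi\cdot\nabla a}
 &=\av{\nabla\phi\cdot\nabla(\chi a)}-\av{a\chi'\nabla g\cdot\nabla\phi}
 \le\av{\chi a(a-b)}+\av{2g\chi'|a|z}.
\end{align*}
Multiplying \eqref{eq:boch} by $\chi$ and integrating, we therefore get
\begin{equation}\label{eq:A}
 \gamma\av{\chi g}+\av{(\chi+2g\chi')z^2}\le\av{\chi a(a-b)}+\av{2g\chi'|a|z}.
\end{equation}
The second inequality comes from testing \eqref{eq:phi} with $b$:
\begin{equation}\label{eq:B}
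 s^2+m=\av{b\,\cL_f\phi}=-\av{\nabla g\cdot\nabla\phi}\le2\av{gz}.
\end{equation}

\emph{Step 2: the first estimate.} For $\chi=1$, inequality \eqref{eq:A} becomes
\begin{equation}\label{eq:A1}
 \gamma E+\av{z^2}\le\eps^2+m .
\end{equation}
This suffices if $m\le0$. If $m>0$, then $s>0$, and \eqref{eq:B} with the
Cauchy--Schwarz inequality gives
\[
 4s^2m\le(s^2+m)^2\le4(E^2+s^2)\av{z^2}.
\]
We insert this lower bound on $\av{z^2}$ into \eqref{eq:A1} and find
\[
 \gamma E\le\eps^2+\frac{mE^2}{E^2+s^2}
 \le\eps^2+\eps E\,\frac{sE}{E^2+s^2}\le\eps^2+\tfrac12\eps E .
\]

\emph{Step 3: the second estimate.} For $\eps\le\gamma$ it follows from the
first one, since then $\eps^2/(\gamma-\eps/2)\le\eps^2/\gamma+\eps^3/\gamma^2$.
For $\eps>\gamma$ and $E\le100\eps$ it is trivial. Assume thus that
$E>100\eps>0$. We claim that
\begin{equation}\label{eq:claim}
 s\le9\sqrt{E\eps}.
\end{equation}
Given this, \eqref{eq:A1} implies
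$\gamma E\le\eps^2+\eps s\le9.1\,\eps\sqrt{E\eps}$. Hence
$E\le83\,\eps^3/\gamma^2$, and the proof is complete.

Suppose that \eqref{eq:claim} fails. Then $t_1=\eps/s<1/90$ and
$t_2=E\eps/s^2<1/81$. Choose
\[
 \chi(t)=1+\frac Es\Big(\frac\pi2+\arctan\frac{t-E}s\Big),\qquad
 q=1+2g\chi'(g)=1+\frac{2gE}{s^2+b^2}=\frac{s^2+g^2+E^2}{s^2+b^2}.
\]
Using $g\le E+|b|$ for the middle estimate, we have
\[
 1\le\chi\le1+\frac{\pi E}s,\qquad q\le1+\frac Es+\frac{2E^2}{s^2},\qquad
 \av{g^2/q}\le\av{s^2+b^2}=2s^2 .
\]
The left-hand side of \eqref{eq:A} is at least $\av{qz^2}$, and its last term is
at most $\frac12\av{qz^2}+\frac12\av{qa^2}$. Thus
\[
 \av{qz^2}\le2\Big(1+\frac{\pi E}s\Big)\eps(\eps+s)
 +\Big(1+\frac Es+\frac{2E^2}{s^2}\Big)\eps^2 .
\]
On the other hand, \eqref{eq:B} gives
$0<s(s-\eps)\le2\av{g^2/q}^{1/2}\av{qz^2}^{1/2}$, so that
$(s-\eps)^2\le8\av{qz^2}$. After division by $s^2$, the two estimates yield
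\[
 (1-t_1)^2\le16(t_1+\pi t_2)(1+t_1)+8(t_1^2+t_1t_2+2t_2^2).
\]
The left-hand side exceeds $0.97$ and the right-hand side is below $0.82$. This
contradiction proves \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pos}]
We have to prove \eqref{eq:both} with $E=\rho(v)-\lambda_1$. Both inequalities
are preserved under limits in the graph norm of $H$. For $\sigma>0$, the
operator $R_\sigma=\sigma(N+\sigma)^{-1}$ is bounded from $L^2(\Omega)$ to
$D(H)$, and $R_\sigma v\to v$ in $D(H)$ as $\sigma\to\infty$. Every nonnegative
function in $L^2(\Omega)$ is a limit of functions $u_1f_0$ with
$f_0\in C^\infty(\overline\Omega)$ and $\min f_0>0$. It is therefore enough to
consider, up to normalization, $v=R_\sigma(u_1f_0)$.

Exhaust $\Omega$ by smooth convex domains $G_j$ with
$\overline G_j\subset\Omega$. Let $W_j$ be a mollification of $W$ such that
$|W_j-W|\le1/j$ on $\overline G_j$. By \eqref{eq:LC}, $\nabla^2W_j\ge\gamma I$
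there. With $\cL_j=\Delta-\nabla W_j\cdot\nabla$, solve
\[
 \sigma f_j-\cL_jf_j=\sigma f_0\quad\text{in }G_j,\qquad
 \partial_nf_j=0\quad\text{on }\partial G_j .
\]
Elliptic regularity and the maximum principle give
$f_j\in C^\infty(\overline G_j)$ and $\min f_0\le f_j\le\max f_0$. Hence
Lemma~\ref{le:smooth} applies to a multiple of $f_j$.

Testing with $f_j$ shows that $\int_{G_j}|\nabla f_j|^2e^{-W_j}$ is bounded. A
subsequence thus converges, weakly in $H^1_{\mathrm{loc}}(\Omega)$ and almost
everywhere, to a bounded function $f$ with $\int|\nabla f|^2\rmd\mu<\infty$ and
\[
 \int_\Omega\big(\nabla f\cdot\nabla\zeta+\sigma(f-f_0)\zeta\big)\rmd\mu=0
 \qquad\forall\zeta\in C^1_c(\Omega).
\]
We have $u_1f\in H^1(\Omega)$ and $0\le u_1f\le u_1\max f_0$, whence
$u_1f\in H^1_0(\Omega)$. The products $u_1\zeta$ fill $C^1_c(\Omega)$. By the
polarized form of \eqref{eq:gsr}, the last identity therefore means that
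$u_1f=R_\sigma(u_1f_0)=v$.

It follows that $f_j\to v/u_1$ and $-\cL_jf_j=\sigma(f_0-f_j)\to Nv/u_1$,
boundedly and almost everywhere. Since $e^{-W_j}\le e\,u_1^2$ on $G_j$, dominated
convergence shows that the integrals of $f_j^2$, $-f_j\cL_jf_j$ and
$(\cL_jf_j)^2$ against $e^{-W_j}$ tend to $\norm v^2$, $(Nv,v)$ and
$\norm{Nv}^2$, respectively. So \eqref{eq:both} passes to the limit.
\end{proof}

The proof also confirms the standard fact that $R_\sigma$ maps nonnegative
functions to nonnegative functions. We use it in the next section.

\section{Guaranteed a posteriori error bound}\label{se:apost}

Theorem~\ref{th:pos} does not apply directly to computed solutions. Continuous
piecewise linear functions do not belong to $D(H)$, and rank truncation
destroys positivity. We remove both restrictions now.

Let $u_h\in H^1_0(\Omega)$ satisfy $\norm{u_h}=1$, and let
$u_h^\pm=\max\{\pm u_h,0\}$. Set $\lambda_h=\trinorm{u_h}^2$ and
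$\Lambda=\lambda_h+\gamma$. For a flux $\btau\in\Hdiv$, define the
\emph{error estimator}
\begin{equation}\label{eq:eta}
 \eta(\btau)=\Lambda^{1/2}\norm{\btau-\nabla u_h}
 +\norm{\ddiv\btau+(\lambda_h-\kappa^2)u_h}.
\end{equation}

\begin{theorem}\label{th:apost}
Assume \eqref{eq:LC}. Let $u_h$ and $\btau$ be as above, let
$\eta=\eta(\btau)$, and let $\delta\ge\norm{u_h^-}$. If
\begin{equation}\label{eq:test}
 \eta+\Lambda\delta\le\gamma/10,
\end{equation}
then, with $B=\eta^2/(\gamma-\eta)$,
\begin{equation}\label{eq:apost}
 \lambda_h-B\le\lambda_1\le\lambda_h,\qquad
 \norm{u_1-u_h}^2\le\frac{2B}\gamma,\qquad
 \trinorm{u_1-u_h}^2\le\Big(1+\frac{2\lambda_h}\gamma\Big)B .
\end{equation}
\end{theorem}

\begin{proof}
Put $E=\lambda_h-\lambda_1\in[0,\Lambda]$ and $c_i=(u_h,u_i)$. For
$v\in H^1_0(\Omega)$, the divergence theorem gives
\[
 \sum_i(\lambda_i-\lambda_h)c_i(v,u_i)
 =(\nabla u_h-\btau,\nabla v)-(\ddiv\btau+(\lambda_h-\kappa^2)u_h,v).
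\]
We take for $v$ the partial sums of
$\sum_i\theta_i(\lambda_i-\lambda_h)c_iu_i$ and use
$\norm{\nabla v}\le\trinorm v$. This shows that
\begin{equation}\label{eq:mult}
 \sum_i\theta_i(\lambda_i-\lambda_h)^2c_i^2\le\Theta\eta^2
 \qquad\text{if }\ 0\le\theta_i\le\Theta\ \text{ and }\
 \lambda_i\theta_i\le\Lambda\Theta\ \text{ for all }i .
\end{equation}

\emph{Step 1: we show that $E<\gamma/2$.} Suppose that $E\ge\gamma/2$. The
operator $\mathcal C=(N-E)(N+E)^{-1}$ has norm at most one. The weights
$\theta_i=(\lambda_i-\lambda_1+E)^{-2}$ are admissible in \eqref{eq:mult} with
$\Theta=E^{-2}$, because
$\lambda_i\theta_i\le\lambda_1E^{-2}+E^{-1}=\lambda_hE^{-2}$. Hence
$\norm{\mathcal Cu_h}\le\eta/E$, and
\[
 \norm{\mathcal Cu_h^+}\le\frac{\eta+E\delta}E\le\frac\gamma{10E}\le\frac15 .
\]
Consider the nonnegative function
$\tilde v=2R_Eu_h^+=u_h^+-\mathcal Cu_h^+\in D(H)$. Condition \eqref{eq:test}
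implies $\delta\le1/10$, and so
\[
 \norm{\tilde v}\ge1-\delta-\tfrac15\ge\tfrac35,\qquad
 \norm{(H-\lambda_h)\tilde v}=2E\norm{\mathcal Cu_h^+}\le\gamma/5 .
\]
For $v=\tilde v/\norm{\tilde v}$ we obtain
\[
 \eps(v)^2+(\rho(v)-\lambda_h)^2=\norm{(H-\lambda_h)v}^2\le\gamma^2/9 .
\]
Now Theorem~\ref{th:pos} yields the contradiction
\[
 E\le|\lambda_h-\rho(v)|+\rho(v)-\lambda_1
 \le\frac\gamma3+\frac{2\gamma}{15}<\frac\gamma2 .
\]

\emph{Step 2: the error bounds.} From here on we follow the usual argument of
Temple and Kato. Put $\Gamma=\gamma-E>\gamma/2$. For $i\ge2$, the gap in
\eqref{eq:LSI} gives $\lambda_i-\lambda_h\ge\Gamma$, and therefore
$\lambda_i/(\lambda_i-\lambda_h)\le\Lambda/\Gamma$. For $k=1,2$ we apply
\eqref{eq:mult} with $\theta_1=0$, $\theta_i=(\lambda_i-\lambda_h)^{-k}$ for
$i\ge2$, and $\Theta=\Gamma^{-k}$. Since $\sum_i(\lambda_i-\lambda_h)c_i^2=0$, we get
\[
 Ec_1^2=\sum_{i\ge2}(\lambda_i-\lambda_h)c_i^2\le\frac{\eta^2}\Gamma,
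 \qquad 1-c_1^2\le\frac{\eta^2}{\Gamma^2}.
\]
Consequently,
\[
 E=Ec_1^2+E(1-c_1^2)\le\gamma\eta^2/\Gamma^2\le4\eta^2/\gamma\le\eta/2 .
\]
This implies $\Gamma^2\ge\gamma(\gamma-\eta)$, so that $E\le B$ and
$1-c_1^2\le B/\gamma\le1/90$. As $c_1\ge-(u_h^-,u_1)\ge-1/10$, it follows that
$c_1>0$. The relations
\[
 \norm{u_1-u_h}^2=2(1-c_1)\le2(1-c_1^2),\qquad
 \trinorm{u_1-u_h}^2=E+\lambda_1\norm{u_1-u_h}^2
\]
finish the proof.
\end{proof}

Note that \eqref{eq:test} involves no unknown eigenvalue. The negative part of
$u_h$ enters only this test and does not affect the width of the enclosure.

\section{Flux reconstruction and efficiency}\label{se:flux}

If $u_h\in D(H)$, as for spline or spectral discretizations, no reconstruction
is necessary: $\btau=\nabla u_h$ gives $\eta(\btau)=\eps(u_h)$. In general, we
may use the flux of the source problem
\begin{equation}\label{eq:source}
 -\Delta y+\kappa^2y=\lambda_hu_h\quad\text{in }\Omega,\qquad
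 y=0\quad\text{on }\partial\Omega .
\end{equation}
Fluxes of such problems are approximated in the TT format by the complementary
problem of \cite{DV}. With the exact flux, an accuracy that is polynomial in
the data is enough to pass the test.

\begin{proposition}\label{pr:eff}
Assume \eqref{eq:LC} and $(u_h,u_1)\ge0$. Put
$A=\Lambda+\norm\kappa_{L^\infty}^2$, $\btau=\nabla y$ and
$\delta=\norm{u_h^-}$. If
$\lambda_h-\lambda_1\le\min\{\lambda_1,\gamma^3/(600A^2)\}$, then
\eqref{eq:test} holds and $B\le3A(\lambda_h-\lambda_1)/\gamma$.
\end{proposition}

\begin{proof}
We keep the notation $E$ and $c_i$. The second term of \eqref{eq:eta} equals
$\norm{\kappa^2(y-u_h)}$, and hence $\eta^2\le A\trinorm{y-u_h}^2$. Further,
\[
 \trinorm{y-u_h}^2=\lambda_h^2\sum_i\frac{c_i^2}{\lambda_i}-\lambda_h
 \le\frac{\lambda_h}{\lambda_1}E\le2E,\qquad
 \delta^2\le\norm{u_h-c_1u_1}^2\le\frac E\gamma .
\]
Since $A\ge\Lambda\ge\gamma$, we get
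$\eta+\Lambda\delta\le(\sqrt2+1)A\sqrt{E/\gamma}\le\gamma/10$. Finally,
$B\le10\eta^2/(9\gamma)\le3AE/\gamma$.
\end{proof}

If $\gamma$ is fixed and $A=\mathcal O(d)$, an eigenvalue error of order
$d^{-2}$ is thus certified, and it is overestimated at most by a factor
$\mathcal O(d)$. The proposition does not bound the ranks of the flux. Ranks
are the subject of Section~\ref{se:cert}.

\section{Low-rank tensor approximations}\label{se:tt}

In this section $\Omega$ is a hyperrectangle. A function has TT ranks at most
$r$ if it equals a product $G_1(x_1)\cdots G_d(x_d)$ of matrix-valued
\emph{blocks} of size at most $r\times r$, where $G_1$ is a row and $G_d$ is a
column.

\subsection{Evaluation of the error estimator}

Let all blocks be piecewise polynomials of bounded degree on $n$ intervals. The
inner product of two functions with ranks $r$ is computed exactly, apart from
round-off, in $\mathcal O(dnr^3)$ operations \cite{Ose}. The same cost applies
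to the norm of a gradient, because the Laplacian has TT ranks two.

Suppose that $\kappa^2$ has ranks $R$ and that $\btau=\nabla y_h$, where $y_h$
has $C^1$ blocks. If $u_h$ and $y_h$ have ranks $r$, then
$\Delta y_h+(\lambda_h-\kappa^2)u_h$ has ranks at most $(R+3)r$. Hence
$\lambda_h$ and $\eta(\btau)$ are obtained in $\mathcal O(dnR^3r^3)$ operations,
with no truncation. For a general flux whose components have ranks $r$, the
divergence has ranks at most $dr$ and the cost remains polynomial.

\subsection{Bounds on the negative part}

For every nonnegative $w$, the number $\delta=\norm{u_h-w}$ bounds
$\norm{u_h^-}$. It is computable in the same way if $w$ has nonnegative blocks
or is the square of a TT function. The triple $(u_h,\btau,w)$ is then a
deterministic certificate for \eqref{eq:apost}.

If no such $w$ is available, one can settle for a prescribed confidence level.
The quantity $\norm{u_h^-}^2$ is the probability that $u_h(X)<0$ when $X$ has
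the density $u_h^2$. This density can be sampled one coordinate after another,
at a cost linear in $d$ \cite{FV}. Fix $\delta=\gamma/(20\Lambda)$ and
$\alpha\in(0,1)$. Draw $M=\lceil\delta^{-2}\log(1/\alpha)\rceil$ independent
points, and accept $\delta$ if $u_h\ge0$ at all of them. An invalid $\delta$ is
accepted with probability at most $(1-\delta^2)^M\le\alpha$. If
$(u_h,u_1)\ge0$, the probability of rejection is at most
$M(\lambda_h-\lambda_1)/\gamma$.

\subsection{Certificates of polynomial size}\label{se:cert}

We now show that small deterministic certificates exist for chains. The
coupling need not be weak. For gapped chains of finite spins, low-rank
approximability is known from Hastings' area law \cite{Has}. Here we need
continuous variables, a small residual and nonnegative blocks.

\begin{theorem}\label{th:cert}
Let $\Omega=(0,1)^d$, $d\ge2$, and
$\kappa^2=\sum_{k=1}^{d-1}V_k(x_k,x_{k+1})$, where $0\le V_k\le J$ and each
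$V_k$ has Lipschitz constant at most $J$. Assume \eqref{eq:LC}. For every
$\xi\in(0,1/2)$ there are a sine polynomial $u_h$ with $\norm{u_h}=1$ and a
piecewise constant function $w$ with nonnegative TT blocks such that
\[
 \eta(\nabla u_h)+\Lambda\norm{u_h-w}\le\xi .
\]
Their TT ranks, and the numbers of frequencies and intervals in each direction,
are at most $(d/\xi)^C$, where $C$ depends only on $J$ and $\gamma$.
\end{theorem}

\begin{proof}
Below, $C$ denotes various constants that depend only on $J$ and $\gamma$. Let
$\varphi(x)=\prod_k\sqrt2\sin\pi x_k$, so that
$\pi^2d\le\lambda_1\le\rho(\varphi)\le(\pi^2+J)d$. Fix $\theta\in(0,1)$.

\emph{Step 1: evolution over a logarithmic time.} Put
$y_T=e^{-TN}\varphi/(\varphi,u_1)$ and $f=y_0/u_1$. Then
$\norm f_{L^1(\mu)}=1$. Jensen's inequality, \eqref{eq:LSI} and \eqref{eq:gsr} give
\[
 \log\norm f_{L^2(\mu)}=-\log(\varphi,u_1)
 \le\int_\Omega\varphi^2\log\frac\varphi{u_1}\rmd x
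 \le\frac{\rho(\varphi)-\lambda_1}\gamma\le\frac{Jd}\gamma .
\]
By Gross's theorem \cite[Section~5.2]{BGL}, \eqref{eq:LSI} implies that
$u_1^{-1}e^{-TN}u_1$ is a contraction from $L^p(\mu)$ to $L^2(\mu)$ for
$p=1+e^{-2\gamma T}$. With H\"older's inequality we obtain
\[
 \norm{y_T}\le\norm f_{L^p(\mu)}\le\norm f_{L^2(\mu)}^{2(p-1)/p}
 \le\exp\big(2e^{-2\gamma T}Jd/\gamma\big).
\]
Choose $T$ by $e^{2\gamma T}=1+8Jd/(\gamma\theta^2)$. Since $(y_T,u_1)=1$, we have
\[
 \norm{y_T-u_1}^2=\norm{y_T}^2-1\le e^{\theta^2/2}-1\le\theta^2 .
\]

\emph{Step 2: collocation.} Divide $\Omega$ into cubes of side $1/\ell$, where
$\ell=\lceil\sqrt{\lambda_1}/\theta\rceil$. For $z\in(0,1/\ell)^d$, let $I_zv$
take the constant value $v(x_K+z)$ on the cube with lower corner $x_K$. The mean
of $\norm{I_zv}^2$ over $z$ is $\norm v^2$. By the Poincar\'e inequality on the
cubes, the mean of $\norm{I_zu_1-u_1}^2$ is at most
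$2\lambda_1/(\pi\ell)^2\le\theta^2$. We can therefore fix $z$ with
$\norm{I_zy_T-u_1}\le2\theta$. The collocation points form a Cartesian grid.

\emph{Step 3: nonnegative blocks.} The Feynman--Kac formula gives
$y_T=c\,\varphi F$ with a constant $c>0$ and
\[
 F(x)=\mathbb E\prod_{k=1}^{d-1}K_k(X_k,X_{k+1}),\qquad
 K_k(X,X')=\exp\Big(-\int_0^TV_k(X(t),X'(t))\rmd t\Big)\in[e^{-JT},1].
\]
Here the $X_k$ are independent diffusions in $(0,1)$ with generator
$\partial_x^2+2\pi\cot(\pi x)\partial_x$, started at $x_k$. For each direction
$k$ and each grid index $i$, draw $M$ paths $X_{k,i,m}$ started at the $i$-th
collocation coordinate, all independently. We use the product-form estimator
(cf.\ \cite{KCJ})
\[
 \tilde F(i_1,\dots,i_d)=M^{-d}\sum_{\boldsymbol m\in\{1,\dots,M\}^d}
 Q_{\boldsymbol m},\qquad
 Q_{\boldsymbol m}=\prod_{k=1}^{d-1}K_k(X_{k,i_k,m_k},X_{k+1,i_{k+1},m_{k+1}}).
\]
With $(i_k,m_k)$ as the $k$-th rank index, this is a TT decomposition with
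nonnegative blocks and ranks $\ell M$. The same holds for the piecewise
constant function $w=c\,(I_z\varphi)\tilde F$.

At each grid point, $\mathbb E\tilde F=F$. Given $\boldsymbol m$ and
$\boldsymbol m'$, let $S=\{k:m_k=m'_k\}$. In $Q_{\boldsymbol m'}$, replace the
paths with $k\in S$ by fresh independent copies. This changes at most $2|S|$
factors and makes the product independent of $Q_{\boldsymbol m}$. Hence
$\mathbb E\,Q_{\boldsymbol m}Q_{\boldsymbol m'}\le e^{2JT|S|}F^2$. Averaging over
$\boldsymbol m$ and $\boldsymbol m'$ yields
\[
 \mathbb E\tilde F^2\le\big(1+e^{2JT}/M\big)^dF^2\le(1+\theta^2)F^2
 \qquad\text{for }M=\lceil2de^{2JT}/\theta^2\rceil .
\]
Thus $\mathbb E\norm{w-I_zy_T}^2\le\theta^2\norm{I_zy_T}^2\le9\theta^2$, and some
realization satisfies $\norm{w-u_1}\le5\theta$.

\emph{Step 4: smoothing.} Let $P$ be the $L^2$ projection onto the sine
polynomials with frequencies $1,\dots,n$ in each variable. It does not increase
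TT ranks and it commutes with $\Delta$ on $D(H)$. Moreover,
$\norm{NP}\le Cdn^2$, and $\norm{v-Pv}\le\norm{\nabla v}/(\pi n)$ for
$v\in H^1_0(\Omega)$. The identity
\[
 NPu_1=(I-P)(\kappa^2u_1)-\kappa^2(I-P)u_1
\]
then gives $\norm{NPu_1}\le Cd^{3/2}/n$. With $\theta=n^{-3}$ we obtain
\[
 \norm{NPw}\le Cd^{3/2}/n,\qquad \norm{Pw-u_1}\le Cd^{1/2}/n .
\]
Take $n=\lceil C_0d^{3/2}/\xi\rceil$ with $C_0=C_0(J,\gamma)$ large, and set
$u_h=Pw/\norm{Pw}$. Then $\eta(\nabla u_h)\le\norm{Nu_h}\le Cd^{3/2}/n$. Also
$\Lambda\le\lambda_1+\norm{Nu_h}+\gamma\le Cd$ and
$\norm{u_h-w}\le Cd^{1/2}/n$. This proves the inequality. The numbers $n$,
$\ell$ and $M$ are bounded by a power of $d/\xi$, because
$e^{2JT}=(1+8Jdn^6/\gamma)^{J/\gamma}$.
\end{proof}

For $\xi\le\gamma/10$, Theorem~\ref{th:apost} converts this pair into an
enclosure of $\lambda_1$ of width at most $10\xi^2/(9\gamma)$.
Theorem~\ref{th:cert} is an existence statement. It does not assert that a
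particular solver finds the pair.

\section{Examples}\label{se:ex}

\subsection{Harmonic oscillator: sharpness}

Let $d=1$, $\kappa^2=x^2$ and $\Omega=(-L,L)$, so that \eqref{eq:LC} holds with
$\gamma=2$. Let $v$ be the normalized Gaussian $\exp(-\alpha(x-c)^2/2)$, cut off
smoothly near $\pm L$. As $L\to\infty$, we have $\lambda_1\to1$ and
\[
 \rho(v)-\lambda_1\to c^2+\frac{(\alpha-1)^2}{2\alpha},\qquad
 \eps(v)^2\to\frac{2c^2}\alpha+\frac{(\alpha^2-1)^2}{2\alpha^2}.
\]
For $\alpha=1$ the limits satisfy $\rho-\lambda_1=\eps^2/\gamma$ for every $c$.
Hence the coefficient of $\eps^2$ in Theorem~\ref{th:pos} cannot be reduced. For
$\alpha=c^{2/3}$ and $c\to\infty$, the ratio $(\rho-\lambda_1)/\eps^3$ tends to
$(2/5)^{3/2}$. Hence the exponent $3$ in \eqref{eq:cubic} cannot be reduced
either.

\subsection{Anharmonic oscillators and the H\'enon--Heiles potential}

Consider
\[
 \kappa^2=\sum_k(\omega^2x_k^2+\beta_kx_k^4)+\sum_{j<k}\Phi_{jk}(x_j-x_k)
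\]
with $\omega>0$, $\beta_k\ge0$ and convex functions $\Phi_{jk}\ge0$. By
\eqref{eq:gamma}, Theorems~\ref{th:pos} and \ref{th:apost} apply with
$\gamma=2\omega$ in every dimension and for all such couplings.

Next, on $(-L,L)^d$, let
\[
 \kappa^2=1+\sum_{k=1}^dx_k^2
 +c\sum_{k=1}^{d-1}\Big(x_k^2x_{k+1}-\frac13x_{k+1}^3\Big),\qquad c\ge0 .
\]
The Hessian of $x^2y-y^3/3$ has eigenvalues $\pm2(x^2+y^2)^{1/2}$, and each
variable occurs in at most two such terms. If $2\sqrt2\,cL<1$, we can therefore
take $\gamma=2(1-2\sqrt2\,cL)^{1/2}$ for all $d$. The parameters
$c\approx0.2236$ and $L=5$ of \cite{DV} violate this condition, and we do not
claim \eqref{eq:LC} for them.

For a nonconvex potential, one can apply Theorem~\ref{th:apost} to a
nonnegative convex minorant. By the min-max principle, the resulting number
$\lambda_h-B+\gamma$ bounds the second eigenvalue of the original problem from
below. It is a valid input for Temple's inequality whenever it exceeds the
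Rayleigh quotient computed for that problem.

\subsection{General low-rank potentials}

Without a structural assumption, positivity and a tiny residual give no
information, and no other efficient test is to be expected. Let $\varphi$ be
the positive rank-one function from the proof of Theorem~\ref{th:cert}.

\begin{proposition}\label{pr:hard}
Consider potentials $\kappa^2\ge0$ on $(0,1)^d$ that are piecewise constant on
four equal intervals per direction, have values and TT ranks polynomial in $d$,
and satisfy $\eps(\varphi)\le2^{-d/3}$. It is NP-hard to distinguish
$\rho(\varphi)-\lambda_1\ge d$ from $\rho(\varphi)-\lambda_1\le2^{-d/3}$. Unless
$\mathrm{NP}=\mathrm{coNP}$, the second alternative does not always have a
certificate that can be checked in polynomial time.
\end{proposition}

\begin{proof}
Take a 3-CNF formula with $d$ variables and $1\le m\le8d^3$ clauses. Identify
the truth assignments with the $2^d$ cubes of side $1/4$ in $Q=(0,1/2)^d$. For
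$x\in Q$, let $F(x)$ be the number of violated clauses. Put $M=160d$ and
$\kappa^2=M(1+\mathbf 1_Q(F-1))$. Each clause contributes a product of
univariate indicator functions, so the ranks are at most $m+2$. Since
$\int_Q\varphi^2=2^{-d}$, we have for large $d$
\[
 \norm{H\varphi-(M+\pi^2d)\varphi}\le Mm2^{-d/2}\le2^{-d/3}.
\]
This bounds both $\eps(\varphi)$ and $|\rho(\varphi)-M-\pi^2d|$. If the formula
is satisfiable, then $\kappa$ vanishes on a cube of side $1/4$. Hence
$\lambda_1\le16\pi^2d\le M$, and the first alternative holds. Otherwise
$\kappa^2\ge M$, so $\lambda_1\ge M+\pi^2d$, and the second alternative holds.
\end{proof}

\section{Conclusions}\label{se:concl}

If the ground state is strongly log-concave, a nonnegative function with a
small residual must be close to it, and the meaning of ``small'' depends only on
the parameter $\gamma$. For convex potentials this removes the a priori
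localization of the second eigenvalue from Temple-type bounds. The output of any
conforming tensor eigensolver can then be verified by a few contractions and a
bound on its negative part. We have not run numerical experiments, and we have
not optimized the constants $100$ in \eqref{eq:cubic} and $1/10$ in
\eqref{eq:test}.

Proposition~\ref{pr:hard} shows that some assumption on the potential is
needed, but its potentials are far from local. It remains open whether a mixing
condition can replace \eqref{eq:LC} for nonconvex potentials of finite range,
such as the H\'enon--Heiles potential with the parameters of \cite{DV}.

\end{document}
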